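# PROCRUSTEAN METRICS, AND THE LEAST DISTORTION OF SHAPE-SPACES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. A lower bound for the distortion
3. The construction of the embeddings
4. The Lipschitz constant
5. The relative position of two configurations
6. The separation of shapes
7. The least distortion

## ABSTRACT

Kendall identified the shape-space $\Sigma_2^k$, carrying the procrustean metric $\rho$, with a complex projective space, and this embeds in a euclidean space with distortion $\pi/2$. We treat the corresponding question for the singular shape-spaces $\Sigma_m^k$. For all sufficiently large $m$ and all $k\ge 2m+1$, the least distortion of an embedding of $(\Sigma_m^k,\rho)$ in a Hilbert space is exactly
$$\sqrt{\tfrac14\pi^2+(m-2)\arcsin^2(1/\sqrt m)},$$
and an explicit map attains it. The same expression is a lower bound whenever $m\ge2$ and $k\ge2m+1$. For all $m\ge2$ and $k\ge3$ the least distortion is below $2.07$, and that of the size-and-shape space is below $1.86$. The latter is at least $\sqrt{3-2/m}$ when $k\ge 2m+1$.

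## 1. Introduction

The central geometrical result of Kendall [9, Theorem 1] is that the procrustean metric $\rho$ on $\Sigma_2^k$ is the geodesic metric of a Fubini–Study structure on $\mathbb{C}P^{k-2}$. This supplies planar shapes with good linear coordinates. If a unit complex row-vector $z$ is sent to the hermitian matrix $z^*z/\sqrt2$, then shapes at distance $\rho$ go to points at distance $\sin\rho$, so that every distance is reproduced to within a factor $\pi/2$. For triangles the image is the sphere of radius $\frac12$ in [9, Theorem 2].

When $m\ge3$ there are singularities, and no such identification is available. The geodesics and the riemannian structure were worked out by Le [11] and by Le & Kendall [12], and linear coordinates for shapes *modulo reflexion* have been used by Dryden et al. [6]. Our purpose is to find the sharp counterpart of the factor $\pi/2$ when reflexions are not factored out.

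The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse. We write $c_2$ for the infimum of the distortions of the maps from a given metric space into Hilbert spaces. Put
$$D_m=\sqrt{\tfrac14\pi^2+(m-2)\arcsin^2(1/\sqrt m)}. \tag{1}$$
Thus $D_2=\pi/2$, $D_3=1.687\ldots$, and $D_m\to\sqrt{1+\pi^2/4}=1.862\ldots$. Our main result, Theorem 3, is that
$$c_2(\Sigma_m^k,\rho)=D_m\qquad(m\ge m_0,\ k\ge2m+1),$$
where $m_0$ is an absolute constant.

The closest earlier work concerns the size-and-shape space $S\Sigma_m^k=\mathbb R^{m\times(k-1)}/\mathrm{SO}(m)$ with its quotient metric $d$. For $m=2$ and $k\ge3$, Cahill, Iverson & Mixon [4] found that $c_2=\sqrt2$. When $\mathrm O(m)$ replaces $\mathrm{SO}(m)$, the square root of the Gram matrix has distortion at most $\sqrt2$ (Balan & Dock [1]; see also Derksen [5]). For $\mathrm{SO}(m)$ itself, Blum-Smith, Derksen, Mixon, Qaddura & Vose [3, Theorem 20] proved that
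$$\sqrt2\le c_2(S\Sigma_m^k,d)\le2\sqrt2\qquad(k-1\ge m\ge2),$$
and their upper bound gives $c_2(\Sigma_m^k,\rho)\le\pi$. Theorems 1 and 2 below narrow their interval to $[\sqrt{3-2/m},\,1.86]$ when $k\ge2m+1$.

From [3] we take the plan of pairing a function of the Gram matrix with rescaled Plücker coordinates. The use of Fourier expansions for lower bounds is also an established device (see Enflo [7] and Khot & Naor [10]). The new ingredients are the particular weights of Section 3 and the estimates which make the two bounds meet.

Our $m_0$ is effective but extremely large, and we do not prove that $c_2=D_m$ for $3\le m<m_0$. The target space of our embeddings is infinite-dimensional.

## 2. A lower bound for the distortion

Let $m\ge2$ and $n=k-1\ge2$. A centred $k$-ad is represented by an $m\times n$ matrix, and $|\cdot|$ always denotes a euclidean or Hilbert norm. For two such matrices $X$ and $Y$ we put $M=XY^T$. Let $t$ be the least singular value of $M$, let $\|M\|_1$ be the sum of its singular values, and let
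$$V=|X|^2+|Y|^2-2\|M\|_1 .$$
By [9, (23)–(24)] and homogeneity, $d=\min_{R\in \mathrm{SO}(m)}|RX-Y|$ is given by
$$d^2=V\quad(\det M\ge0),\qquad d^2=V+4t\quad(\det M<0). \tag{2}$$
For pre-shapes ($|X|=|Y|=1$) we have $d=2\sin\frac12\rho$ and $0\le\rho\le\frac12\pi$.

Suppose now that $n\ge2m$. Let $\psi(\rho)$ stand for either $\rho$ or $2\sin\frac12\rho$, and consider a map of $\Sigma_m^k$ into a Hilbert space under which shapes at distance $\rho$ go to points at a distance between $\psi(\rho)$ and $\Lambda\psi(\rho)$. We restrict it to the torus of pre-shapes
$$X(\theta)=m^{-1/2}(\operatorname{diag}\cos\theta_i,\ \operatorname{diag}\sin\theta_i,\ 0),\qquad\theta\in(\mathbb R/2\pi\mathbb Z)^m,$$
and expand it there as $\sum a_\xi e^{i\xi\cdot\theta}$. Each coordinate circle is traversed at speed $m^{-1/2}$, so Parseval's identity, applied to difference quotients, gives
$$\sum|\xi|^2|a_\xi|^2\le\Lambda^2 .$$

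Adding $\pi$ to two of the angles leaves the shape unchanged. Hence $a_\xi=0$ unless the $\xi_i$ are all even or all odd. Let $Q$ be the sum of $|a_\xi|^2$ over the odd frequencies. Adding $\pi$ to a single angle produces the mirror image, at the distance $\rho_m=2\arcsin(1/\sqrt m)$, and therefore $4Q\ge\psi(\rho_m)^2$.

Adding $\pm\frac12\pi$ to every angle produces a shape at distance $\frac12\pi$. On averaging over $\theta$ and over the signs we obtain
$$\psi(\tfrac12\pi)^2\le\sum 2\Big(1-\prod_i\cos\tfrac12\pi\xi_i\Big)|a_\xi|^2\le2Q+\sum_{\xi\text{ even}}|\xi|^2|a_\xi|^2 ,$$
because a non-zero even frequency has $|\xi|^2\ge4$. An odd frequency has $|\xi|^2\ge m$, so that
$$\Lambda^2\ge\psi(\tfrac12\pi)^2+(m-2)Q\ge\psi(\tfrac12\pi)^2+\tfrac14(m-2)\psi(\rho_m)^2 .$$
The two choices of $\psi$ yield

**THEOREM 1.** *If $m\ge2$ and $k\ge2m+1$, then $c_2(\Sigma_m^k,\rho)\ge D_m$ and $c_2(S\Sigma_m^k,d)\ge\sqrt{3-2/m}$.*

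## 3. The construction of the embeddings

Appending zero columns does not alter distances, so from now on we may suppose that $n\ge m$. Let $X$ have rank $m$, with singular values $\sigma_i$ and right singular vectors $e_i$, and put $\lambda_i=\sigma_i^2$. We choose the signs so that $e_1\wedge\dots\wedge e_m$ is a positive multiple of the exterior product of the rows of $X$.

Given weights $s\ge0$ and $0\le y_i<\lambda_i$, write
$$p_i=y_i/\lambda_i,\qquad\alpha_i=\sqrt{1-p_i},\qquad w_i=\alpha_i\sigma_i,\qquad\hat\lambda_i=\lambda_i/\alpha_i^2 .$$
Let $v_i\in L^2(0,\infty)$ be the function $x\mapsto\sqrt2\,\lambda_i\exp(-\hat\lambda_ix)$. Our maps have the form
$$\Phi(X)=\Big(\sum_i v_i\otimes e_ie_i^T,\ \ s\,e_1\wedge\dots\wedge e_m\Big). \tag{3}$$
For two functions $v,v'$ of this kind we have $|v|=w$ and
$$\langle v,v'\rangle=\frac{2\lambda\lambda'}{\hat\lambda+\hat\lambda'},\qquad|v-v'|^2=\frac{(\lambda-\lambda')^2+\lambda\lambda'(p-p')^2/(\alpha\alpha')^2}{\hat\lambda+\hat\lambda'} . \tag{4}$$
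The weights will depend on a constant $c\in[0.8,\,0.814]$, and we put $L^2=2+c$.

*The first rule.* Define $\nu>0$ and $u=(u_i)$ by
$$u_i=(1-\sigma_i/\nu)_+,\qquad\sum u_i=\tfrac13 .$$
Then $\frac23\nu\le\sigma_{\min}<\nu$. Let $S=\{i:\sigma_i<\nu\}$ and $j=\#S$. We take
$$s_0^2=c\nu^2,\qquad y_i^0=\nu^2\phi(u_i),\qquad\phi(u)=1.2u-1.56u^2 .$$
Equivalently, $w_i=1.6\sigma_i-0.6\nu$ on $S$ and $w_i=\sigma_i$ elsewhere. On $[0,\frac13]$ the function $\phi$ is concave, increasing, and less than $0.23$. Also $\sum\phi(u_i)\le0.4$. We write $\Phi_0$ for the map (3) with these weights.

*The second rule.* For $m\ge3$ define $\nu_1>0$ by $\sum(1-\lambda_i/\nu_1^2)_+=2$, let $S_1=\{i:\sigma_i<\nu_1\}$, and take
$$s_1^2=c\nu_1^2,\qquad y_i^1=\tfrac12c\,(\nu_1^2-\lambda_i)_+ .$$
This rule is fitted to the torus of Section 2, and we use it only when $|u|$ is small.

*The blend.* Let $\eta$ be a small absolute constant, and put $\eta_0=\eta e^{-1/\eta}$. Let $\chi$ equal $1$ for $|u|\le\eta_0$, equal $\eta\log(\eta/|u|)$ for $\eta_0\le|u|\le\eta$, and vanish for $|u|\ge\eta$. We write $\Phi_*$ for the map (3) with
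$$y_i=(1-\chi)y_i^0+\chi y_i^1,\qquad s^2=(1-\chi)s_0^2+\chi s_1^2 .$$

The two maps will be treated together as $\Phi$. We call $X$ *blended* if we are dealing with $\Phi_*$ and $|u|<\eta$. Otherwise $X$ is *ordinary*, and its weights come from the first rule. All constants implied by the $O$-notation will be absolute, and $\eta$ is fixed small enough for the finitely many requirements below.

For a blended $X$ we have
$$j\ge\frac1{9|u|^2},\qquad\nu^2\le\nu_1^2=\nu^2(1+O(|u|^2)),\qquad|p^0|+|p^1|=O(|u|), \tag{5}$$
where $p^0_i=y_i^0/\lambda_i$ and $p^1_i=y_i^1/\lambda_i$. The first statement is Cauchy's inequality. The second follows from $\sum(1-\lambda_i/\nu^2)_+\le\frac23$ and $j(1-\nu^2/\nu_1^2)\le2$. For the third, $p_i^0=O(u_i)$, while $p_i^1=O(u_i+|u|^2)$ and $\sum p^1_i=O(1)$, so that $|p^1|^2=O(|u||p^1|+|u|^2)$. In particular $S\subset S_1$, $\sigma_i=\nu(1+O(\eta))$ on $S_1$, and we may suppose that $p_i\le0.0025$ for every $i$.

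For every $X$, ordinary or blended,
$$s^2\le c\lambda_i+2y_i,\qquad\sum y_i\le s^2,\qquad c\nu^2\le s^2\le\tfrac94c\lambda_{\min}. \tag{6}$$
The last pair of inequalities follows from the bounds on $\nu$ and $\nu_1$. The first two are linear in $(y,s^2)$, so it suffices to check them for each rule. Only the first inequality, under the first rule and with $i\in S$, needs comment. It says that
$$(2+c)x^2-2(1.6x-0.6)^2\ge c\qquad(\tfrac23\le x=\sigma_i/\nu\le1).$$
The left side is concave, equality holds at $x=1$, and at $x=\frac23$ the condition is $c\le0.816$.

Equal singular values receive equal weights, so $\Phi$ is well defined and invariant under $\mathrm{SO}(m)$. It extends continuously to matrices of lower rank, with $y_i=s=0$. By (4), the distance $|\Phi(X)-\Phi(Y)|$ is homogeneous of degree one in the pair $(X,Y)$.

## 4. The Lipschitz constant

The map $\Phi$ is smooth off a proper algebraic set, and a generic segment meets that set only finitely often. It will therefore be enough to bound the derivative at a generic point, which by symmetry we may take to be $X=(\operatorname{diag}\sigma_i,0)$. For a variation $\dot X=(\xi_{il})$ we have $\dot\sigma_i=\xi_{ii}$, and differentiation of the eigenvectors of $X^TX$ gives
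$$|\dot\Phi|^2=\sum_i|\dot v_i|^2+\dot s^2+\sum_{i<l\le m}2|v_i-v_l|^2\frac{(\sigma_i\xi_{il}+\sigma_l\xi_{li})^2}{(\lambda_i-\lambda_l)^2}+\sum_{i\le m<l}\frac{2w_i^2+s^2}{\lambda_i}\,\xi_{il}^2 .$$
By (6), $2w_i^2+s^2\le L^2\lambda_i$. We shall thus have $|\dot\Phi|\le L|\dot X|$ if we can show that
$$|v_i-v_l|^2\le\tfrac12L^2\frac{(\lambda_i-\lambda_l)^2}{\lambda_i+\lambda_l} \tag{7}$$
and
$$\sum|\dot v_i|^2+\dot s^2\le L^2|\dot\sigma|^2 . \tag{8}$$
From (4) we note that
$$|\dot v_i|^2=2\alpha_i^2\dot\sigma_i^2+2\lambda_i\dot\alpha_i^2=2\alpha_i^2\dot\sigma_i^2+\frac{\lambda_i\dot p_i^2}{2\alpha_i^2}. \tag{9}$$
We put $A_i=\dot\sigma_i/\sigma_i$ and $B=\dot\nu/\nu=\sum_S\sigma_iA_i/\sum_S\sigma_i$.

*Ordinary points.* Scale so that $\nu=1$, and let $\sigma<\sigma'$ be the two singular values in (7). If $\sigma\ge1$, then (7) is immediate from (4).

Suppose next that both lie in $[\frac23,1]$. With $a=\lambda/w$ and $a'=\lambda'/w'$, formula (4) gives
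$$|v-v'|^2=(w-w')^2+2ww'\frac{(a-a')^2}{a^2+a'^2}\le(w-w')^2+\frac{(\lambda w'-\lambda'w)^2}{\lambda\lambda'} .$$
The last expression equals $(\sigma-\sigma')^2\{2.56+(0.4-0.6h)^2\}$, where $h=1/\sigma+1/\sigma'-2\in[0,1]$. The right side of (7) equals $L^2(\sigma-\sigma')^2(1-q)$, where
$$q=\frac{(\sigma-\sigma')^2}{2(\lambda+\lambda')}\le\min\Big(\frac{h^2}4,\frac1{26}\Big).$$
For $h\le\frac14$ we use $2.72<2.8\cdot\frac{63}{64}$, and for $h\ge\frac14$ we use $2.6225<2.8\cdot\frac{25}{26}$.

Finally, if $\sigma<1\le\sigma'$, then (4) turns (7) into
$$\frac{y^2}{w^2}\le\frac c2\,\frac{(\lambda'-\lambda)^2}{\lambda'}+\frac{L^2}2(\hat\lambda-\lambda)\frac{(\lambda'-\lambda)^2}{\lambda'(\lambda'+\lambda)} .$$
The right side increases with $\lambda'$, and the case $\lambda'=1$ has just been settled.

We turn to (8). An index outside $S$ contributes $2\dot\sigma_i^2$. On $S$ put $z_i=A_i-B$, so that $\sigma_i\dot\alpha_i=0.6z_i$. Since $L^2\lambda_i-2w_i^2\ge c$, it suffices by (9) to prove that
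$$0.72\sum_Sz_i^2+cB^2\le c\sum_S(B+z_i)^2 . \tag{10}$$
This is an equality when $j=1$. For $j\ge2$, let $\bar\sigma=1-1/(3j)$ be the mean of $\sigma_i$ over $S$. Then
$$\sum_S(1-\sigma_i/\bar\sigma)^2\le\frac{j(j-1)}{(3j-1)^2}\le0.08(j-1).$$
Because $\sum_S\sigma_iz_i=0$, it follows that $(\sum z_i)^2\le0.08(j-1)\sum z_i^2$. Hence $(j-1)B^2+2B\sum z_i\ge-0.08\sum z_i^2$, and (10) holds because $0.92c>0.72$.

*Blended points.* Again take $\nu=1$. Here $p_i=P(\lambda_i)$, where $P$ vanishes beyond $\nu_1^2$ and $|P'|\le0.6+O(\eta)$ on $[\lambda_{\min},\nu_1^2]$. In (7) we may suppose that $\lambda<\lambda'$ and $\lambda<\nu_1^2$. With $b=\min(\lambda',\nu_1^2)$,
$$\lambda\lambda'(p-p')^2\le(0.36+O(\eta))\,\lambda'\frac{(b-\lambda)^2}b\le(0.36+O(\eta))(\lambda'-\lambda)^2 .$$
Thus (7) follows from (4), since $1.36<\frac12L^2$.

For (8), put $B_1=\dot\nu_1/\nu_1=\sum_{S_1}\lambda_iA_i/\sum_{S_1}\lambda_i$. Both $B$ and $B_1$ are means of the $A_i$, over at least $j$ indices, with weights which are equal up to factors $1+O(\eta)$. Therefore $|B|+|B_1|=O(|u|)|\dot\sigma|$. Moreover the vectors $(A_i-B)_{i\in S}$ and $(A_i-B_1)_{i\in S_1}$ have norm at most $(1+O(\eta))|\dot\sigma|$. On $S$ and on $S_1$ respectively,
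$$\dot p_i^0=-(1.2+O(\eta))(A_i-B),\qquad\dot p_i^1=-(c+O(\eta))(A_i-B_1).$$
Also $|\dot u|=O(|\dot\sigma|)$, so that $\dot\chi=O(\eta|\dot\sigma|/|u|)$. Together with (5), these facts give
$$|\dot p|\le(1.2+O(\eta))|\dot\sigma|,\qquad\dot s=O(\eta)|\dot\sigma| .$$
By (9) the left side of (8) is at most $(2.72+O(\eta))|\dot\sigma|^2$, while $L^2\ge2.8$. In view of the invariance of $\Phi$ we have proved

**PROPOSITION A.** *Both $\Phi_0$ and $\Phi_*$ satisfy $|\Phi(X)-\Phi(Y)|\le\sqrt{2+c}\;d(X,Y)$.*

## 5. The relative position of two configurations

In this section and the next we assume that $t>0$; such pairs $(X,Y)$ are dense. Primes now refer to $Y$. Put
$$C_{il}=e_i\cdot e_l',\qquad\delta=\det C,\qquad g_{il}=\frac{2\sigma_i\sigma_l'}{\lambda_i+\lambda_l'} .$$
The matrix $C$ is a contraction, and $\delta$ has the sign of $\det M$. The singular values of $M$ are those of $(\sigma_iC_{il}\sigma_l')$, so that
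$$t\ge\sigma_{\min}\sigma'_{\min}|\delta| . \tag{11}$$
We also put
$$\varepsilon_i=1-\sum_lg_{il}^2C_{il}^2,\qquad\varepsilon_l'=1-\sum_ig_{il}^2C_{il}^2,\qquad\Delta=\|M\|_1-\sum_{i,l}g_{il}\sigma_i\sigma_l'C_{il}^2 .$$
The numbers $\varepsilon_i$ and $\varepsilon'_l$ lie in $[0,1]$, and direct substitution shows that
$$\sum\lambda_i\varepsilon_i+\sum\lambda_l'\varepsilon_l'=V+2\Delta . \tag{12}$$

For the rest of this section we multiply $Y$ on the left by an orthogonal matrix so as to make $M$ symmetric and positive definite. This does not affect $V$, $t$, $\Delta$, $|\delta|$ or the $\varepsilon$'s. If $a_i$ and $b_l$ are the left singular vectors of $X$ and $Y$, then $a_i^TMb_l=\sigma_i\sigma_l'C_{il}$.

The matrix $(g_{il}C_{il})$ consists of the inner products between the orthonormal systems $\sqrt2\sigma_ie^{-\lambda_ix}\otimes e_i$ and $\sqrt2\sigma'_le^{-\lambda'_lx}\otimes e'_l$. Hence $Z=\sum g_{il}C_{il}a_ib_l^T$ is a contraction, and
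$$\Delta=\operatorname{Tr}M(I-Z)\ge t\operatorname{Tr}(I-Z)\ge\tfrac12t\,(m-|Z|^2).$$
In other words,
$$\sum\varepsilon_i=\sum\varepsilon_l'\le2\Delta/t . \tag{13}$$

The next result allows us to reason as though $XX^T$ and $YY^T$ commuted.

**PROPOSITION B.** *If $t=1$, then there are real numbers $\ell_1,\dots,\ell_m$, and numbers $r_1,\dots,r_m$ in $(0,1]$, such that*

(i) *$\lambda_i\ge e^{\ell_i}$ and $\lambda_i'\ge e^{-\ell_i}$, for suitable numberings of the two spectra;*

(ii) *$V\ge2\sum(r_i^{-1}\cosh\ell_i-1)$ and $\Delta\ge\sum(1-r_i/\cosh\ell_i)$;*

(iii) *$1-\sum(1-r_i)\le|\delta|\le\min r_i$.*

To see this, put $H=M^{-1/2}XX^TM^{-1/2}$ and $H'=M^{-1/2}YY^TM^{-1/2}$. The Gram matrix of the $2m$ rows of $X$ and $Y$ is non-negative definite, and so $H'\ge H^{-1}$. Let $K$ be the positive definite solution of $KH'K=H$; it is the geometric mean of $H$ and $H'^{-1}$ (see Bhatia [2, Chapter 4]). With $N=K^{1/2}H^{-1}K^{1/2}$ we have
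$$H=K^{1/2}N^{-1}K^{1/2},\qquad H'=K^{-1/2}N^{-1}K^{-1/2}.$$
The matrix $N^2$ is similar to $(H'H)^{-1}$. Therefore $0<N\le I$ and $\det N=|\delta|$.

Choose orthonormal coordinates in which $K=\operatorname{diag}(e^{\ell_i})$, and let $r_i=N_{ii}$. Then (iii) follows by comparing $\det N$ with the trace and with the least eigenvalue of $N$. Since $M\ge I$, the matrix $XX^T$ has the same eigenvalues as $H^{1/2}MH^{1/2}\ge H\ge K$. The same argument applies to $YY^T$ and $K^{-1}$, and this proves (i).

Next, $H+H'\ge H+H^{-1}\ge2I$, so that
$$V=\operatorname{Tr}M(H+H'-2I)\ge\operatorname{Tr}(H+H'-2I).$$
As $(N^{-1})_{ii}\ge1/r_i$, this gives the first half of (ii).

For the second half, put $W=K^2(I+K^2)^{-1}$ and split $M$ into $M^{1/2}WM^{1/2}$ and $M^{1/2}(I-W)M^{1/2}$. Apply the inequality $(x+x')^2/(\lambda+\lambda')\le x^2/\lambda+x'^2/\lambda'$ to each of the entries $a_i^TMb_l$. We get
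$$\operatorname{Tr}M-\Delta=\sum_{i,l}\frac{2(a_i^TMb_l)^2}{\lambda_i+\lambda_l'}\le\operatorname{Tr}MT,\qquad T=2WH^{-1}W+2(I-W)H'^{-1}(I-W).$$
Because $N\le I$, we have $T\le\operatorname{diag}(1/\cosh\ell_i)\le I$. Also $\operatorname{Tr}T=\sum r_i/\cosh\ell_i$. Hence $\Delta\ge\operatorname{Tr}M(I-T)\ge\operatorname{Tr}(I-T)$, as required.

## 6. The separation of shapes

Write $\Omega=|\Phi(X)-\Phi(Y)|^2$. From (3),
$$\Omega=\sum w_i^2+\sum w_l'^2-2\sum\langle v_i,v_l'\rangle C_{il}^2+s^2+s'^2-2ss'\delta .$$
Cauchy's inequality gives $(\lambda+\lambda')^2\le(\hat\lambda+\hat\lambda')(w^2+w'^2)$, which by (4) says that $2\langle v_i,v_l'\rangle\le g_{il}^2(w_i^2+w_l'^2)$. Using (12), we arrive at the basic inequality
$$\Omega\ge V+2\Delta-\sum y_i\varepsilon_i-\sum y_l'\varepsilon_l'+s^2+s'^2-2ss'\delta . \tag{14}$$
We shall draw three conclusions from it.

*Distant pairs.* By (6) and (11), $ss'|\delta|\le\frac94ct\le2t$. Also $\sum y_i\varepsilon_i\le s^2$, and likewise for $Y$. Thus
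$$\Omega\ge V-4t . \tag{15}$$

*Arbitrary pairs.* Let $\tilde y_i=(y_i-0.18\lambda_i)_+$. This vanishes when $X$ is blended. When $X$ is ordinary it is at most $(0.23-0.08)\nu^2=0.15s^2/c$. Put $\vartheta=2ss'\delta_+/(s^2+s'^2)\in[0,1]$. By (6) and (13),
$$\sum\tilde y_i\varepsilon_i\le\vartheta\,\frac{0.15s^2}c\,\frac{2\Delta}t+(1-\vartheta)s^2 .$$
Add the corresponding inequality for $Y$, and use $\vartheta(s^2+s'^2)\le\frac92ct$ together with (12). The result is
$$\sum y_i\varepsilon_i+\sum y_l'\varepsilon_l'\le0.18(V+2\Delta)+1.35\Delta+s^2+s'^2-2ss'\delta_+ ,$$
and so (14) gives
$$\Omega\ge0.82V . \tag{16}$$

*Oppositely oriented pairs.* Here the constants must be chosen exactly. For $\Phi_0$ we put $\mu=c$. For $\Phi_*$ we now specify that
$$\mu=\frac8{\pi^2}\,m\arcsin^2(1/\sqrt m),\qquad c=\mu\Big(1-\frac2m\Big). \tag{17}$$
Both of these tend to $8/\pi^2=0.8105\ldots$. We take $m$ so large that both lie in $[0.8,\,0.814]$ and that
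$$(1-2/m)(1+0.3\eta_0^4)^{1/2}\ge1 . \tag{18}$$

**PROPOSITION C.** *With these conventions, $\Omega\ge0.815V+4\mu t$ whenever $\delta<0$.*

The proof occupies the rest of the section. We scale so that $t=1$, and use the numbers $\ell_i$ and $r_i$ of Proposition B. Let $\ell_i^+$ and $\ell_i^-$ be the positive and negative parts of $\ell_i$, and put
$$\Pi_X=\exp\Big\{-\tfrac3{16}\sum(\ell_i^-)^2\Big\},\qquad\Pi_Y=\exp\Big\{-\tfrac3{16}\sum(\ell_i^+)^2\Big\},\qquad\Pi=\Pi_X\Pi_Y .$$

For $i\in S$,
$$\log\nu=\log\sigma_i-\log(1-u_i)\ge-\tfrac12\ell_i^-+u_i+\tfrac12u_i^2 .$$
Multiply by $3u_i$, sum over $i$, and use $u^2-\frac12u\ell\ge-\ell^2/16$. With $U=\sum u_i^3$ this gives
$$R:=\nu^2/\Pi_X^2\ge e^{3U}\ge1+3U .$$
Define $\tilde s\ge0$ by $\tilde s^2=c\Pi_X^2(1+U/10)$ if $X$ is ordinary, and by $\tilde s=s$ if $X$ is blended. In both cases
$$c\Pi_X^2(1+U/10)\le\tilde s^2\le s^2 . \tag{19}$$

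We first show that
$$\sum y_i\varepsilon_i\le0.0025V+0.36\Delta+s^2-\tilde s^2 . \tag{20}$$
For a blended $X$ this follows from (12), because $p_i\le0.0025$. For an ordinary $X$ it is enough, by (13), to prove that $\sum(y_i-0.18)_+\le s^2-\tilde s^2$. Now $\Pi_X\le1$ and $c(R-1-U/10)\ge0.77(R-1)$. It therefore suffices to prove, for every set $J$ of indices, that
$$(R-1)\sum_J\phi(u_i)+\sum_J(\phi(u_i)-0.18)\le0.77(R-1).$$

If $\#J\ne1$, the first sum is at most $0.4$ and the second is not positive. (For $\#J=2$ use $2\phi(\frac16)<0.36$, and for $\#J\ge3$ use $0.4<0.54$.) If $\#J=1$, the first sum is at most $0.23$. The concave function $\phi(u)-1.6u^3$ lies below its tangent at $u=0.27$, where its value is less than $0.179$ and its slope is between $0$ and $0.008$. It is thus less than $0.18$ on $[0,\frac13]$. The second sum is accordingly at most $1.6U\le0.54(R-1)$, and (20) is established.

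We define $\tilde s'$ in the same way for $Y$. Substitution in (14) gives
$$\Omega\ge0.995V+1.28\Delta+2(1+|\delta|)\,\tilde s\tilde s' . \tag{21}$$

The next step is to show that
$$\tilde s\tilde s'\ge\mu\Pi . \tag{22}$$
For $\Phi_0$ this is contained in (19). For $\Phi_*$, Cauchy's inequality gives $U\ge3|u|^4$, so that (22) follows from (18) and (19) if either $|u|$ or $|u'|$ exceeds $\eta_0$.

In the remaining case both matrices use the second rule alone, and $\tilde s\tilde s'=\mu(1-2/m)\nu_1\nu_1'$. Let $j_1=\#S_1$, and let $\omega$ be the uniform probability vector on $S_1$. The inequality of the arithmetic and geometric means gives
$$\nu_1^2=\frac1{j_1-2}\sum_{S_1}\lambda_i\ge\frac{\exp(\omega\cdot\ell)}{1-2/j_1},$$
and similarly for $Y$, with $-\ell$ in place of $\ell$.

Put $\gamma=(1/j_1-1/m)+(1/j_1'-1/m)$. The two brackets are the squared distances of $\omega$ and $\omega'$ from the uniform probability vector on all $m$ indices, so $|\omega-\omega'|^2\le2\gamma$. Also
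$$\log\frac{1-2/m}{1-2/j_1}\ge2\Big(\frac1{j_1}-\frac1m\Big).$$
Therefore
$$\log\{(1-2/m)\nu_1\nu_1'\}\ge\gamma-\tfrac12\sqrt{2\gamma}\,|\ell|\ge-\tfrac18|\ell|^2\ge\log\Pi ,$$
which completes the proof of (22).

After (21) and (22), it remains to show that
$$0.18V+1.28\Delta\ge4\mu-2\mu(1+|\delta|)\Pi .$$
Put $x_i=3\ell_i^2/16$, so that $\Pi=\prod e^{-x_i}$. By Proposition B(iii), the right side is
$$2\mu(1-|\delta|)+2\mu(1+|\delta|)(1-\Pi)\le2\mu\sum\{(1-r_i)+(1+r_i)(1-e^{-x_i})\}.$$
We compare term by term, using Proposition B(ii) and $1/r\ge2-r$. Dropping the suffix and writing $E=\cosh\ell$, we need
$$0.36\{E(2-r)-1\}+1.28(1-r/E)\ge2\mu\{(1-r)+(1+r)(1-e^{-x})\}. \tag{23}$$
Both sides are affine in $r$, so only $r=0$ and $r=1$ need be examined. Put $\zeta=\ell^2/2$ and $b=1+\zeta/6$. Then $x=3\zeta/8$ and $E\ge1+\zeta b$.

At $r=0$, the left side of (23) is at least $1.64+0.72\zeta$. The right side is at most $2\mu+\frac34\mu\zeta$, which is smaller because $\mu\le0.814$.

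At $r=1$, the right side is at most $4\mu x/(1+x/2)\le1.5\mu\zeta/b$. The left side is at least
$$\zeta b\Big(0.36+\frac{1.28}{1+\zeta b}\Big)\ge2\zeta b\sqrt{\frac{0.4608}{1+\zeta b}} .$$
With $h=b-1\ge0$ we have $1+\zeta b=1+6h+6h^2$, whence
$$b^4-0.81(1+\zeta b)\ge0.19-0.86h+1.14h^2>0 .$$
The left side is thus at least $1.8\sqrt{0.4608}\;\zeta/b$. Since $1.8\sqrt{0.4608}>1.2218>1.5\times0.814$, this proves (23), and with it Proposition C.

## 7. The least distortion

First take $\Phi_0$, with $c=0.814$. By (2), (16), and Propositions A and C,
$$0.814\,d^2\le|\Phi_0(X)-\Phi_0(Y)|^2\le2.814\,d^2$$
for a dense set of pairs, and hence for all pairs. On pre-shapes we have $(2\sqrt2/\pi)\rho\le d\le\rho$. As $\sqrt{2.814/0.814}<1.86$ and $1.86\,\pi/(2\sqrt2)<2.07$, we obtain

**THEOREM 2.** *For all $m\ge2$ and $k\ge3$, $c_2(S\Sigma_m^k,d)<1.86$ and $c_2(\Sigma_m^k,\rho)<2.07$.*

Now take $\Phi_*$, with the constants (17), and let $X$ and $Y$ be pre-shapes with $t>0$. Put $z=d^2=2-2\cos\rho\in[0,2]$. Then $8\rho^2/\pi^2=f(z)$, where
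$$f(z)=\frac{32}{\pi^2}\arcsin^2\frac{\sqrt z}2=\frac8{\pi^2}\Big(z+\frac{z^2}{12}+\cdots\Big).$$
All the coefficients of this series are positive, and
$$f(2)=2,\qquad f(4/m)=4\mu/m .$$
We shall show that $\Omega\ge f(z)$ when $m$ is large.

Suppose first that $z\ge60/(m-2)$. The positivity of the coefficients and the value $f(2)=2$ imply that
$$z-f(z)\ge\frac2{3\pi^2}\,z(2-z)=\frac{4z\cos\rho}{3\pi^2}\ge\frac{8\cos\rho}{m-2}.$$
By (2), $\cos\rho\ge\|M\|_1-2t\ge(m-2)t$. Hence (15) and (2) give $\Omega\ge z-8t\ge f(z)$.

Suppose instead that $z<60/(m-2)$. We take $m$ so large that $f'\le0.815$ throughout this range. If $\delta>0$, then $f(z)\le0.815V\le\Omega$ by (16). If $\delta<0$, then $z=V+4t$, and $t\le\|M\|_1/m\le1/m$. The convexity of $f$ gives $f(4t)\le4\mu t$, so that Proposition C yields
$$f(z)\le f(4t)+0.815V\le4\mu t+0.815V\le\Omega .$$

The inequality $\Omega\ge f(z)$ extends by continuity to all pairs of pre-shapes. In the other direction, Proposition A gives $\Omega\le(2+c)\rho^2$, and by (17)
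$$\frac{\pi^2}8(2+c)=\frac{\pi^2}4+(m-2)\arcsin^2(1/\sqrt m)=D_m^2 .$$
None of the conditions imposed on $m$ has involved $k$. On putting $F=\pi\Phi_*/(2\sqrt2)$ and recalling Theorem 1, we have

**THEOREM 3.** *There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and $k\ge3$, the map $F$ satisfies*
$$\rho([X],[Y])\le|F(X)-F(Y)|\le D_m\,\rho([X],[Y])$$
*for all pre-shapes $X$ and $Y$. If also $k\ge2m+1$, then no embedding in a Hilbert space has smaller distortion, so that*
$$c_2(\Sigma_m^k,\rho)=\sqrt{\tfrac14\pi^2+(m-2)\arcsin^2(1/\sqrt m)} .$$

The optimal map respects the symmetries of the shape-space. Orthogonal transformations acting on the right, which include the relabellings of the vertices, act by linear isometries of the target. Reflexion of a shape simply changes the sign of the second component in (3).

The formula of Theorem 3 is also correct for $m=2$ and $k\ge5$, by Theorem 1 and the hermitian embedding recalled in Section 1 (for which see Kent [8]). For $3\le m<m_0$ and $k\ge2m+1$ we have shown only that $D_m\le c_2(\Sigma_m^k,\rho)<2.07$, and the exact value there remains to be found.
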